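# With High Multiplicities, Minimum-Norm Load Balancing Is Harder Than Minimizing Makespan (Unless P = NP)

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *minimum-norm load balancing* (MinNormLB), jobs are assigned to $m$ unrelated machines so as to minimize a monotone, symmetric norm of the machine loads. Ibrahimpur and Swamy [12] gave a $(2+\varepsilon)$-approximation, which nearly matches the factor 2 for makespan. Their algorithm enumerates $\mathrm{poly}(m)$ guesses of the optimal load vector. We study what is possible when one cannot afford this.

In the *high-multiplicity* version, machines and jobs come in types whose multiplicities are written in binary. Makespan still has a polynomial-time 2-approximation here. We prove that MinNormLB becomes NP-hard to approximate within $1+\varphi-\varepsilon$, where $\varphi$ is the golden ratio and $1+\varphi\approx2.618$. This holds even when the norm is the maximum of $\ell_\infty$ and one explicitly given ordered norm. The bound is tight: for every fixed $\varepsilon>0$, we give a polynomial-time $(1+\varphi+\varepsilon)$-approximation for any monotone, symmetric norm with a value oracle.

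We also prove two unconditional lower bounds for the ordinary encoding. Any $(3-\varepsilon)$-approximation needs $m^{\Omega_\varepsilon(1)}$ value queries, whereas $\mathrm{polylog}(m)$ queries suffice for $4+\varepsilon$. Moreover, minimizing the norm over the exact convex hull of the sorted load vectors can underestimate the optimum by a factor of $3-\varepsilon$.

**Keywords and phrases** Hardness of approximation, Load balancing, Minimum-norm optimization, High-multiplicity scheduling, Query complexity

## 1 Introduction

An instance of MinNormLB consists of jobs, $m$ machines, a size $p_{ij}$ for job $j$ on machine $i$, and a norm $f$ on $\mathbb R^m$. The norm is *monotone* (non-decreasing in the absolute value of each coordinate) and *symmetric* (invariant under permutations of the coordinates). A *schedule* places every job on one machine, and the *load* of a machine is the total size of its jobs. We want a schedule whose load vector has the least possible norm, denoted $\mathsf{OPT}$. Important examples are $\mathsf{Top}_\ell$, the sum of the $\ell$ largest absolute values, and *ordered norms*, the nonnegative combinations of the $\mathsf{Top}_\ell$ norms. The case $f=\mathsf{Top}_1$ is makespan minimization.

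Lenstra, Shmoys and Tardos [15] gave a 2-approximation for makespan and showed that beating $3/2$ is NP-hard. Chakrabarty and Swamy introduced MinNormLB [4] and obtained a $(4+\varepsilon)$-approximation from a single convex program [5]. Ibrahimpur and Swamy [12] improved this to $2+\varepsilon$, using only a value oracle for $f$. Recently, Azar, Panigrahi and Vardi [2] ruled out a $(2-\varepsilon)$-approximation for makespan under the Almost-Exponential Time Hypothesis. Under that hypothesis, the two problems therefore have the same approximation threshold. To our knowledge, no hardness factor above that of makespan was known for MinNormLB in any encoding.

The algorithms for the two problems do differ in one respect. For makespan, one searches for a single number. The algorithm of [12] tries $m^{O(1/\varepsilon)}$ candidates for the whole sorted load vector. This matters for large systems built from many copies of comparatively few kinds of machines. Such systems are modeled by the *high-multiplicity* encoding [11], whose exact and parameterized complexity has been studied extensively (see, e.g., [7, 13, 14]).

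In the high-multiplicity problem, denoted HMNormLB, there are $m_i$ machines of type $i\in[d]$ and $n_j$ jobs of type $j\in[c]$. Sizes $p_{ij}$ depend only on the types. All numbers are written in binary, $c$ and $d$ are part of the input, and $m=\sum_i m_i$. A schedule is given as a list of machine configurations with multiplicities. A vector is passed to the value oracle as a list of values with multiplicities.

**Our contributions.** Makespan has a polynomial-time 2-approximation in this encoding as well (Claim 2.5). We show that the guarantee of [12] does not carry over unless P = NP, and we determine the factor that replaces it. Let $\varphi=(1+\sqrt5)/2$.

- HMNormLB is NP-hard to approximate within $1+\varphi-\varepsilon$, even when $f$ is the maximum of $\mathsf{Top}_1$ and an explicitly given ordered norm (Theorem 3.1).
- For every fixed $\varepsilon>0$, HMNormLB has a polynomial-time $(1+\varphi+\varepsilon)$-approximation that uses only a value oracle (Theorem 4.1).
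- In the ordinary encoding, every $(3-\varepsilon)$-approximation makes $m^{\Omega_\varepsilon(1)}$ value queries, even if it is randomized and has unlimited time (Theorem 5.1). The factor $4+\varepsilon$ needs only $\mathrm{polylog}(m)$ queries (Remark 5.5). So the improvement in [12] necessarily raises the query count from polylogarithmic to polynomial.
- Any relaxation that minimizes $f$ over a convex set containing the sorted load vectors of all schedules has worst-case gap at least 3 (Theorem 5.4).

The NP-hardness result needs binary machine multiplicities. We leave open the best factor achievable with $\mathrm{polylog}(m)$ queries in the ordinary encoding, which our results place between 3 and 4.

**Our techniques.** The lower bounds use layers of machines in which the number of machines grows geometrically and the loads shrink geometrically. For each layer, a suitable $\mathsf{Top}_\ell$ norm detects whether the layer is in use. Each layer thus acts as a Boolean variable, and binary multiplicities allow polynomially many variables. Ayyadevara, Bansal and Prabhu [1] earlier used sums of $\mathsf{Top}_\ell$ norms at separated scales to prove hardness for a different problem, in which a norm is applied to the jobs of each machine.

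We combine the layers with the hardness of balanced rainbow coloring [10]. In a yes-instance, it suffices to use about a $q$-fraction of the layers. In a no-instance, a schedule either uses almost all layers and loses a factor $1/q$, or puts a unit job on a machine that already has load about $1/(1-q)$. The two losses are equal at $1+\varphi$. The same constant arises in the work of Correa et al. [6] on splittable jobs with setup times.

Our algorithm guesses only the largest $O(cd/\varepsilon)$ loads and leaves the others as variables of a convex program. The guessed range is handled by the iterative rounding of [12, 16]. For the rest, the filtering step of [5] would lose a factor 4. We instead use a filter whose weight decreases linearly in the job size. It never increases the use of an option that is larger than the job's average size. List scheduling these options first ensures that no machine pays both for an inflated job and for an inflated load.

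## 2 Preliminaries

Write $y^+=\max\{y,0\}$, and let $v^\downarrow$ be $v$ sorted in non-increasing order. For $v\ge0$ and $t\ge0$, let $Z_v(t)=\sum_i(v_i-t)^+$. We allow $p_{ij}=\infty$ for forbidden pairs. In our lower bounds for MinNormLB and HMNormLB, one may replace $\infty$ by 3, since the norms dominate $\mathsf{Top}_1$ and the lower bounds on their values are at most 3.

▷ **Claim 2.1** (see [12, Claim 2.3]). For $v\ge 0$ and $t\ge0$, we have $\mathsf{Top}_\ell(v)\le \ell t+Z_v(t)$, with equality at $t=v^\downarrow_\ell$.

For $\delta\in(0,1]$, let $\mathsf{POS}\subseteq[m]$ consist of the indices reached from 1 by iterating $\ell\mapsto\lceil(1+\delta)\ell\rceil$. It has at most $1+\log_{1+\delta}m$ elements. A *step vector* is a non-increasing $b\in\mathbb R^m_{\ge0}$ with $b_i=b_{i-1}$ for all $i\notin\mathsf{POS}$. Let $\hat v$ be the step vector that agrees with $v^\downarrow$ on $\mathsf{POS}$. Note that $\hat v\ge v^\downarrow$.

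▶ **Lemma 2.2** ([12, Claims 2.1 and 2.6, Lemma 2.7]). *Let $f$ be a monotone, symmetric norm with $f(1,0,\dots,0)=1$, and let $u,v\in\mathbb R^m_{\ge0}$.*

*(a) $\mathsf{Top}_1(v)\le f(v)\le\mathsf{Top}_m(v)$.*

*(b) If $\mathsf{Top}_\ell(u)\le\mathsf{Top}_\ell(v)$ for all $\ell\in\mathsf{POS}$, then $f(u)\le(1+\delta)f(v)$.*

*(c) $f(\hat v)\le(1+\delta)f(v)$.*

The next lemma is the partition-matroid case of [12, Theorem 4.6], which adapts [16]. We include its short proof.

▶ **Lemma 2.3.** *Let a finite set $E$ be partitioned into classes, and let $y\in[0,1]^E$ have an integer sum on each class. Let $A$ be a nonnegative matrix with columns indexed by $E$. Suppose its rows have weights $\mu_s>0$ with $\sum_{s:A_{se}>0}1/\mu_s\le1$ for all $e\in E$. In polynomial time, one can find $\tilde y\in\{0,1\}^E$ with the same class sums such that*
$$(A\tilde y)_s\le(Ay)_s+\mu_s\max_{e:\tilde y_e=1}A_{se}\qquad\text{for every row }s.$$

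**Proof.** Consider the polytope of points $y'\in[0,1]^E$ with the given class sums and $Ay'\le Ay$. Repeatedly move to a vertex and freeze the integral coordinates. Suppose we reach a vertex $y'$ whose unfrozen coordinates form a nonempty set $F$ and are all fractional. If $c'$ classes meet $F$ and $r'$ rows remain, then $|F|\le c'+r'$. Each of these classes has sum at least 1 on $F$, so $0<\sum_{e\in F}(1-y'_e)\le r'$.

By the condition on $\mu$ and averaging, some remaining row $s$ has $\sum_{e\in F:A_{se}>0}(1-y'_e)\le\mu_s$. Delete this row and continue. Its final value exceeds its present value by at most $\sum_{e\in F:\tilde y_e=1}A_{se}(1-y'_e)$, which gives the bound. ◀

*List scheduling* [8] goes through a list of jobs and places each on a least-loaded machine. The load of that machine just beforehand is the job's *start time*. It is at most the total size of the earlier jobs divided by the number of machines.

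▷ **Claim 2.4.** If the list consists of batches of identical jobs, list scheduling on identical machines can be carried out in time polynomial in the number of batches and the bit lengths of the sizes and multiplicities.

*Proof.* Scale the sizes to integers, and maintain groups of machines with equal configurations. For a batch of $n$ jobs of size $p>0$, a machine of load $\Lambda$ offers the start times $\Lambda,\Lambda+p,\dots$, and the $n$ smallest offers are used. Find the $n$-th smallest by binary search, and break ties group by group. A batch of size-0 jobs goes to a single least-loaded machine. Each batch splits at most one group in two. ◁

▷ **Claim 2.5.** High-multiplicity makespan minimization has a polynomial-time 2-approximation.

*Proof.* We apply [15, 18] to types. Scale the sizes to integers. Find the least integer $C$ for which some $x\ge0$, supported on pairs with $p_{ij}\le C$, satisfies $\sum_ix_{ij}=n_j$ and $\sum_jp_{ij}x_{ij}\le m_iC$. Keep $\lfloor x\rfloor$, and assign the at most $cd$ remaining jobs to types by the rounding of [18]. Apart from one job, type $i$ then has total size at most $m_iC$. List schedule each type with that job last. Every job starts by time $C$ and has size at most $C$. ◁

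## 3 Hardness of approximating HMNormLB within $1+\varphi-\varepsilon$

▶ **Theorem 3.1.** *For every $\varepsilon>0$, it is NP-hard to distinguish HMNormLB instances with $\mathsf{OPT}\le1$ from those with $\mathsf{OPT}\ge1+\varphi-\varepsilon$. This holds with $f=\max\{\mathsf{Top}_1,g\}$, where $g$ is an explicitly listed nonnegative combination of $\mathsf{Top}_\ell$ norms.*

**Layers.** Fix positive integers $K$, $M$, $\Delta$ and $1/\eta$, and put
$$B=3\Delta/\eta^2,\qquad s_k=B^{-k},\qquad N_k=MB^{2k}\qquad(k=0,\dots,K).$$
In a *layered instance*, the machines are partitioned into layers $0,\dots,K$. Layer $k$ has at most $\Delta N_k$ machines, and at least $N_k$ if $k\ge1$. For $k\in[K]$, define
$$z_k(v)=\frac{\mathsf{Top}_{\eta N_k}(v)}{\eta N_k\,s_k}.$$
Thus $z_k(v)\ge\lambda$ whenever some set of at least $\eta N_k$ machines has average load at least $\lambda s_k$. A schedule *fits* $a\in\{0,1\}^K$ if all loads in layer 0 are at most 1, and all loads in layer $k\ge1$ are at most $a_ks_k$.

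▷ **Claim 3.2.** If a schedule with load vector $v$ fits $a$, then $\mathsf{Top}_1(v)\le1$ and $z_k(v)\le a_k+\eta$ for all $k\in[K]$.

*Proof.* The first bound is immediate. The layers before $k$ carry total load at most $\sum_{h<k}\Delta MB^h\le2\Delta MB^{k-1}$. Every other machine has load at most $(a_k+1/B)s_k$. Since $\eta N_ks_k=\eta MB^k$, we get $z_k(v)\le a_k+\frac1B+\frac{2\Delta}{\eta B}\le a_k+\eta$. ◁

**From clauses to schedules.** Call the elements of $[K]$ *variables*. A *group* is an $r$-tuple of variables, and a *clause* is a nonempty list of groups. Given a collection of clauses and a rational $r_0>0$, call $a\in\{0,1\}^K$ *good* if:

- every group has at most $r_0$ entries $k$ with $a_k=0$; and
- every clause has a group with no such entry.

Let $M$ be the total number of groups, counted separately in each clause. Let $\Delta$ be the largest number of occurrences of a variable in these $M$ groups. We build the following layered instance.

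- Layer 0 has one machine, of its own type, for each of the $M$ groups. Layer $k\ge1$ consists of $\Delta N_k$ machines of a single type.
- Each clause has one *clause job*, which has size 1 on the machines of that clause's groups.
- Each occurrence of a variable $k$ in a group $G$ has a batch of $N_k$ identical jobs. They have size $1/(r_0N_k)$ on the machine of $G$, and size $s_k$ on layer $k$.

All other sizes are infinite. There are at most $m$ jobs.

▶ **Lemma 3.3.** *(a) If $a$ is good, then some schedule fits $a$.*

*(b) Let $v$ be the load vector of a schedule. If $z_k(v)<1$ for all variables $k$ of some clause, then $\mathsf{Top}_1(v)\ge1+(1-\eta)r/r_0$.*

**Proof.** (a) If $a_k=1$, put the at most $\Delta N_k$ jobs of variable $k$ on distinct machines of layer $k$. If $a_k=0$, put each of its batches on its group's machine, where it adds load $1/r_0$. All loads in layer 0 are now at most 1, and every clause has an empty machine for its clause job.

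(b) If $z_k(v)<1$, then fewer than $\eta N_k$ jobs are on layer $k$, since any $\eta N_k$ jobs occupy at most $\eta N_k$ machines. So every batch belonging to the clause adds at least $(1-\eta)/r_0$ to its group's machine. Each machine of the clause receives $r$ such contributions, and one of these machines also receives the clause job. ◀

**The reduction.** We use the following theorem, stated in a form that permits vertex weights.

▶ **Theorem 3.4** (Guruswami and Lee [10]). *Fix integers $Q,\kappa\ge2$ and a constant $\eta>0$. Given a $Q\kappa$-uniform hypergraph $(V,\mathcal E)$ with nonnegative vertex weights summing to 1, it is NP-hard to distinguish the following cases.*

- *Yes: $V$ can be colored with $\kappa$ colors so that every color occurs at least $Q-1$ times in every hyperedge.*
- *No: every vertex set of weight at least $\eta$ contains a hyperedge.*

**Proof of Theorem 3.1.** Fix a rational $q\in(0,1)$ and a large integer $\kappa$ such that $q\kappa$ is an integer. Apply Theorem 3.4 with $Q=\kappa$ and $\eta=1/\kappa$. Put $r=\kappa^2$ and $r_0=(1-q+\eta)r$.

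The variables are the pairs in $V\times V$, numbered arbitrarily. The weight $w_k$ of a variable is the product of its two vertex weights. For every hyperedge $(u_1,\dots,u_r)$ and every choice of $e_1,\dots,e_r\in\mathcal E$, create a clause with the groups
$$e_1\times\{u_1\},\ \dots,\ e_r\times\{u_r\}.$$
Take the layered instance of these clauses, and let
$$g(v)=\frac1{q+2\eta}\sum_{k\in[K]}w_kz_k(v).$$
There are $|\mathcal E|^{r+1}$ clauses, so $K$, $M$, $\Delta$ and the number of types are polynomially bounded. The numbers $N_k$ and $s_k$ have $O(K\log B+\log M)$ bits. Hence the reduction takes polynomial time.

*Yes case.* Let $S_1$ be the union of the $q\kappa$ lightest color classes, and let $S_2$ be the lightest class. Their weights are at most $q$ and $\eta$. Set $a_{(u,u')}=1$ exactly when $u\in S_1$ or $u'\in S_2$. Then $\sum_kw_ka_k\le q+\eta$.

Every hyperedge has at least $q\kappa(\kappa-1)\ge(q-\eta)r$ entries in $S_1$, so every group has at most $r_0$ zeros. Every hyperedge meets $S_2$, so every clause has a group without zeros. Thus $a$ is good. Lemma 3.3(a) and Claim 3.2 give a schedule with $\mathsf{Top}_1(v)\le1$ and $g(v)\le1$.

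*No case.* Let $v$ be the load vector of any schedule, and let $I=\{k:z_k(v)<1\}$. If $I$ has weight less than $2\eta$, then $g(v)\ge(1-2\eta)/(q+2\eta)$.

Otherwise, let $U$ be the set of vertices $u'$ whose slice $\{u:(u,u')\in I\}$ has weight at least $\eta$. The weight of $I$ exceeds that of $U$ by at most $\eta$, so $U$ has weight at least $\eta$. Therefore $U$ contains a hyperedge $(u_1,\dots,u_r)$, and the slice of each $u_h$ contains a hyperedge $e_h$. All variables of the corresponding clause lie in $I$, so Lemma 3.3(b) applies. We conclude that
$$\mathsf{OPT}\ge\min\Big\{\frac{1-2\eta}{q+2\eta},\ 1+\frac{1-\eta}{1-q+\eta}\Big\}.$$
Both terms tend to $\varphi^2=1+\varphi$ as $q\to\varphi^{-2}$ and $\eta\to0$. ◀

## 4 A $(1+\varphi+\varepsilon)$-approximation for HMNormLB

▶ **Theorem 4.1.** *For every fixed $\varepsilon>0$, HMNormLB has a deterministic polynomial-time $(1+\varphi+\varepsilon)$-approximation algorithm that accesses $f$ only through a value oracle.*

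Fix rationals $\delta\in(0,1]$ and $\rho\in[\varphi,\varphi+\delta]$, so that $1+\rho\le\rho^2$. Normalize $f$ as in Lemma 2.2. Fix an optimal schedule, and let $o$ be its sorted load vector. With $\mathsf{UB}=\sum_jn_j\min_ip_{ij}$, Lemma 2.2(a) gives
$$\mathsf{UB}/m\le o_1\le\mathsf{OPT}\le\mathsf{UB}.$$
We assume $\mathsf{UB}>0$. We also assume that there are at least $\ell_0=\lceil2/\delta^3\rceil$ jobs. Otherwise, we can try all schedules up to permutations of the machines within each type.

**Guesses.** As in [12], we guess the job types and machine types of the $\ell_0$ jobs with the largest sizes in the optimal schedule. Let $\zeta$ be the least of these sizes. Each such *pinned* job becomes a separate job type, allowed only on its guessed machine type. For all other jobs, we forbid the pairs with $p_{ij}>\zeta$. The optimal schedule remains feasible. We discard empty job types and let $c$ denote the new number of job types.

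Let $R$ be the least index of $\mathsf{POS}$ that is at least $cd/\delta$, or the last index of $\mathsf{POS}$ if there is none. Then $R\le2cd/\delta$. For the indices $\ell\in\mathsf{POS}$ with $\ell\le R$, we guess non-increasing positive numbers $t_\ell$ with
$$o_\ell\le t_\ell\le(1+\delta)o_\ell+\frac{\delta o_1}{2R}.\tag{1}$$
To do so, first guess $U\in[o_1,2o_1]$ from $O(1+\log m)$ candidates. Rounding $\max\{o_\ell,\delta U/(8R)\}$ up to the form $U(1+\delta)^{-k}$, for an integer $k\ge0$, gives (1). The exponents form a monotone sequence whose length and range are $O(\delta^{-1}\log(2R/\delta))$. There are $(2R/\delta)^{O(1/\delta)}$ such sequences, which is polynomial in the input size.

We run the rest of the algorithm for all guesses, skip those for which the program below is infeasible, and return the best schedule found. The analysis concerns the correct guess.

**Convex relaxation.** Put $\theta=t_R$ and $\bar p_{ij}=\min\{p_{ij},\theta\}$. For each allowed pair, a variable $x_{ij}\ge0$ counts the jobs of type $j$ on machines of type $i$. Define
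$$L_i=\frac1{m_i}\sum_jp_{ij}x_{ij},\qquad P_j=\frac1{n_j}\sum_i\bar p_{ij}x_{ij},\qquad S_x(t)=\sum_{i,j}x_{ij}(p_{ij}-t)^+ .$$
The other variable is a step vector $b$, with $b_\ell=t_\ell$ for all guessed indices. We minimize $f(b)$ subject to
$$\sum_ix_{ij}=n_j\qquad\forall j,\tag{2}$$
$$\sum_im_i(L_i-b_\ell)^+\le Z_b(b_\ell)\qquad\forall\ell\in\mathsf{POS},\tag{3}$$
$$S_x(b_\ell)\le Z_b(b_\ell)\qquad\forall\ell\in\mathsf{POS},\ \ell\le R,\tag{4}$$
$$\sum_jn_j(P_j-b_\ell)^++S_x(\theta)\le Z_b(b_\ell)\qquad\forall\ell\in\mathsf{POS},\ \ell>R.\tag{5}$$

▶ **Lemma 4.2.** *In polynomial time, we can find a feasible $(x,b)$ with $f(b)\le(1+5\delta)\mathsf{OPT}$.*

**Proof.** Let $x^*$ describe the optimal schedule. Let $b^*$ be the step vector that equals $t_\ell$ at the guessed indices and $o_\ell$ at the other indices of $\mathsf{POS}$. Since $b^*\ge o$, feasibility follows if each left-hand side of (3)–(5) is at most $Z_o(b^*_\ell)$.

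For (3), this is Jensen's inequality within each machine type. For (4), we use $S_{x^*}(t)\le Z_o(t)$, which holds for every $t\ge0$ because $y\mapsto(y-t)^+$ is superadditive on $y\ge0$. For (5), Jensen's inequality within each job type bounds the left-hand side by $S_{x^*}(b^*_\ell)$, because $(\bar p_{ij}-t)^++(p_{ij}-\theta)^+=(p_{ij}-t)^+$ for $t\le\theta$.

By (1), $b^*$ exceeds $(1+\delta)\hat o$ in at most $2R$ coordinates, each time by at most $\delta o_1/(2R)$. Lemma 2.2 gives $f(b^*)\le((1+\delta)^2+\delta)\mathsf{OPT}\le(1+4\delta)\mathsf{OPT}$.

The quantity $Z_b(b_\ell)=\mathsf{Top}_\ell(b)-\ell b_\ell$ is linear in $(b_k)_{k\in\mathsf{POS}}$. After adding variables for the positive parts, the feasible region is therefore a rational polytope with a description of polynomial size. The ellipsoid method with a value oracle [9, Section 4.3], run in the affine hull of this polytope, minimizes $f(b)$ to within $\delta\,\mathsf{UB}/m\le\delta\,\mathsf{OPT}$ in polynomial time. ◀

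**Rounding algorithm.** From now on, $L_i$ and $P_j$ refer to this solution $x$. There are three steps.

*Step 1: filter.* If $P_j=0$, put $x'_{ij}=x_{ij}$. Otherwise, put
$$u_{ij}=\big((1+\rho)P_j-\bar p_{ij}\big)^+,\qquad x'_{ij}=n_j\,\frac{x_{ij}u_{ij}}{\sum_{i'}x_{i'j}u_{i'j}}.$$
Call a pair $(i,j)$, and any job assigned according to it, *long* if $\bar p_{ij}>P_j$ and *short* otherwise.

▷ **Claim 4.3.** The array $x'$ satisfies (2), and:

(a) $x'_{ij}\le\rho x_{ij}$ for all pairs, and $x'_{ij}\le x_{ij}$ for long pairs;

(b) $x'_{ij}>0$ implies $\bar p_{ij}\le(1+\rho)P_j$;

(c) $\sum_ix'_{ij}\psi(p_{ij})\le\sum_ix_{ij}\psi(p_{ij})$ for every $j$ and every non-decreasing function $\psi$.

*Proof.* The case $P_j=0$ is immediate. Otherwise, $\sum_ix_{ij}u_{ij}\ge n_j\rho P_j$, so $x'_{ij}\le x_{ij}u_{ij}/(\rho P_j)$. We always have $u_{ij}\le(1+\rho)P_j\le\rho^2P_j$, and $u_{ij}\le\rho P_j$ for long pairs. This proves (a), and (b) holds by definition. Part (c) is Chebyshev's sum inequality for the weights $x_{ij}/n_j$, since $u_{ij}$ is a non-increasing function of $p_{ij}$. ◁

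*Step 2: assign jobs to machine types.* Assign $\lfloor x'_{ij}\rfloor$ jobs of type $j$ to type $i$, and call these *bulk* jobs. They include the pinned jobs. At most $cd$ *leftover* jobs remain. We assign them by the following lemma, whose proof ends this section.

▶ **Lemma 4.4.** *In polynomial time, we can assign the leftover jobs so that the resulting integer array $\tilde x$ has the following properties. Here $\pi_i$ is the largest size of a leftover job assigned to type $i$, or 0 if there is none.*

*(a) $\sum_jp_{ij}\tilde x_{ij}\le\rho m_iL_i+(1+\delta)\pi_i$ for all $i$.*

*(b) $S_{\tilde x}(t)\le(1+\delta)^2S_x(t)$ for all $t\ge0$.*

*Step 3: schedule each type.* On the machines of type $i$, list schedule first the long bulk jobs in non-increasing order of $p_{ij}$, then the short bulk jobs, and finally the leftover jobs, ending with a largest leftover job. This takes polynomial time by Claim 2.4. Let $v$ be the resulting load vector.

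**Analysis.** We bound $\mathsf{Top}_\ell(v)$ separately for the guessed indices and for the others.

▶ **Lemma 4.5.** *If $\ell\in\mathsf{POS}$ and $\ell\le R$, then $\mathsf{Top}_\ell(v)\le(\rho+(1+\delta)^3)\mathsf{Top}_\ell(b)$.*

**Proof.** By Lemma 4.4(b) and (4), any set of at most $\ell$ jobs has total assigned size at most
$$\ell b_\ell+S_{\tilde x}(b_\ell)\le(1+\delta)^2\mathsf{Top}_\ell(b).\tag{6}$$
By Lemma 4.4(a), the list of type $i$ without its final job has total size at most $\rho m_iL_i+\delta\pi_i$. So a machine of type $i$ has load at most
$$\rho L_i+\delta\pi_i/m_i+(\text{size of its last job, if any}).$$
Sum this over any $\ell$ machines. By (3), the first terms total at most $\rho(\ell b_\ell+Z_b(b_\ell))=\rho\,\mathsf{Top}_\ell(b)$. The second terms total at most $\delta$ times the sum of $\pi_i$ over at most $\ell$ types. The third terms are the sizes of at most $\ell$ distinct jobs. Applying (6) to the last two sums proves the lemma. ◀

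▶ **Lemma 4.6.** *If $\ell\in\mathsf{POS}$ and $\ell>R$, then $\mathsf{Top}_\ell(v)\le(\rho+(1+\delta)^3)\mathsf{Top}_\ell(b)$.*

**Proof.** Put $t=b_\ell$. Define $\gamma(y)=(1-t/y)^+$ for $y>0$, and $\gamma(0)=0$. Then $y\gamma(y)=(y-t)^+$. Moreover, for $\lambda>0$,
$$0\le u\le\lambda y\quad\Longrightarrow\quad(u-\lambda t)^+\le u\,\gamma(y).\tag{7}$$
Indeed, the left-hand side is 0 if $y\le t$, and otherwise $\lambda t\ge ut/y$.

Consider the schedule before the leftover jobs are added. We claim that a machine of type $i$ with load $\Lambda$ satisfies
$$\big(\Lambda-(1+\rho)t\big)^+\le\Lambda\gamma(L_i)+\sum\Big(\bar p_{ij}\gamma(P_j)+(p_{ij}-\theta)^+\Big),\tag{8}$$
where the sum is over the jobs on the machine and $j$ denotes a job's type. This is trivial for an empty machine. There are three other cases.

- *The last job is short.* Write $\Lambda=\Lambda'+\bar p_{ij}+(p_{ij}-\theta)^+$, where $\Lambda'$ is that job's start time. Claim 4.3(a) gives $\Lambda'\le\rho L_i$, and we have $\bar p_{ij}\le P_j$. By (7), $(\Lambda'-\rho t)^+\le\Lambda'\gamma(L_i)$ and $(\bar p_{ij}-t)^+\le\bar p_{ij}\gamma(P_j)$. Together these imply (8).
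- *There is exactly one job, and it is long.* Then $\Lambda=\bar p_{ij}+(p_{ij}-\theta)^+$. Claim 4.3(b) and (7) give $(\bar p_{ij}-(1+\rho)t)^+\le\bar p_{ij}\gamma(P_j)$.
- *There are at least two jobs, and the last is long.* By Claim 4.3(a), the long bulk jobs on type $i$ have total size at most $m_iL_i$. So the last job starts by time $L_i$. It is no larger than the machine's first job, so its size is at most its start time. Thus $\Lambda\le2L_i\le(1+\rho)L_i$, and (7) bounds the left-hand side of (8) by $\Lambda\gamma(L_i)$.

Now sum (8) over all machines. The bulk load of type $i$ is at most $\rho m_iL_i$, and $\sum_ix'_{ij}\bar p_{ij}\le n_jP_j$ by Claim 4.3(c). Adding a leftover job increases the sum of the left-hand sides by at most $p_{ij}\le\theta+(p_{ij}-\theta)^+$. Hence
$$\begin{aligned}Z_v\big((1+\rho)t\big)&\le\rho\sum_im_i(L_i-t)^++\sum_jn_j(P_j-t)^++S_{\tilde x}(\theta)+cd\,\theta\\&\le\big(\rho+(1+\delta)^2\big)Z_b(t)+cd\,\theta,\end{aligned}$$
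where we used (3), (5) and Lemma 4.4(b). Since $R$ is not the last index of $\mathsf{POS}$, we have $cd\,\theta\le\delta R\theta\le\delta\,\mathsf{Top}_\ell(b)$. Claim 2.1 now yields
$$\mathsf{Top}_\ell(v)\le(1+\rho)\ell t+Z_v\big((1+\rho)t\big)\le\big(\rho+(1+\delta)^2+\delta\big)\mathsf{Top}_\ell(b),$$
which implies the lemma. ◀

**Proof of Theorem 4.1.** There are polynomially many guesses, and each is processed in polynomial time. For the correct guess, Lemmas 4.5, 4.6, 2.2(b) and 4.2 give
$$f(v)\le(1+\delta)\big(\rho+(1+\delta)^3\big)(1+5\delta)\,\mathsf{OPT}=\big(1+\varphi+O(\delta)\big)\mathsf{OPT}.$$
Take $\delta$ sufficiently small in terms of $\varepsilon$. ◀

### Proof of Lemma 4.4

Let $y=x'-\lfloor x'\rfloor$, and let $E$ be its support, partitioned by job type. The class sums are integers. Order $E$ by non-increasing $p_{ij}$. For $h\ge1$, put $\lambda_h=\ell_0(1+\delta)^h$, and let $F_h$ be the longest prefix of $E$ with $\ell_0+y(F_h)\le\lambda_h$. Stop at the first $h$ with $F_h=E$.

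Apply Lemma 2.3 with two kinds of rows:

- for each machine type $i$, the row $\sum_jp_{ij}y_{ij}$, with $\mu=1+\delta$;
- for each $h$, the row $y(F_h)$, with $\mu=\delta\lambda_h$.

The hypothesis holds because
$$\frac1{1+\delta}+\sum_{h\ge1}\frac1{\delta\lambda_h}=\frac1{1+\delta}+\frac1{\delta^2\ell_0}\le\frac1{1+\delta}+\frac\delta2\le1.$$
Put $\tilde x=\lfloor x'\rfloor+\tilde y$. The rows of the first kind and Claim 4.3(a) give (a).

For (b), fix $\tau\ge0$ and let $F$ be the prefix $\{(i,j)\in E:p_{ij}>\tau\}$. Let $h\ge1$ be least with $\ell_0+y(F)\le\lambda_h$. Then $F\subseteq F_h$, and
$$\ell_0+\tilde y(F)\le\ell_0+y(F_h)+\delta\lambda_h\le(1+\delta)\lambda_h\le(1+\delta)^2\big(\ell_0+y(F)\big).$$
If $\tau<\zeta$, at least $\ell_0$ bulk jobs have size above $\tau$, namely the pinned ones. If $\tau\ge\zeta$, then $F$ is empty. In both cases,
$$\sum_{p_{ij}>\tau}\tilde x_{ij}\le(1+\delta)^2\sum_{p_{ij}>\tau}x'_{ij}.$$
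Integrating over $\tau\ge t$ gives $S_{\tilde x}(t)\le(1+\delta)^2S_{x'}(t)$. Finally, $S_{x'}(t)\le S_x(t)$ by Claim 4.3(c). ◀

## 5 Unconditional lower bounds for MinNormLB

We return to the model of [12], in which the machines and jobs are listed explicitly and $f$ is given by a value oracle. Running time is unrestricted in this section.

▶ **Theorem 5.1.** *For every $\varepsilon>0$, there is $\gamma>0$ such that each statement below holds for infinitely many $m$. Both concern randomized algorithms with success probability at least $1/2$, on instances with $m$ machines and at most $m$ jobs.*

*(a) A $(3-\varepsilon)$-approximation needs at least $m^\gamma$ value queries in the worst case.*

*(b) A $(1+\varphi-\varepsilon)$-approximation needs at least $m^\gamma$ value queries in the worst case, even with only $O_\varepsilon(\log m)$ machine and job types.*

The factor in (b) is tight, since the algorithm of Theorem 4.1 makes $\mathrm{polylog}(m)$ queries on such instances when the sizes have $\mathrm{polylog}(m)$ bits, as ours do.

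**Hiding a schedule in the norm.** We enlarge a unit ball in a random direction that queries are unlikely to detect. This is a standard device in oracle lower bounds for convex bodies (see, e.g., [3]).

Take a layered instance whose layers $1,\dots,K$ are divided into $T$ *blocks*. Let $a\in\{0,1\}^K$ be random and independent across blocks, and suppose that every possible $a$ is fitted by some schedule. Let $q_k\ge1/3$ be numbers with $\mathbf E[a_k]\le q_k$. For $z\in\mathbb R^K_{\ge0}$, define
$$H(z)=\Big(\frac1T\sum_{\text{blocks }\beta}\ \max_{k\in\beta}(z_k/q_k)^2\Big)^{1/2},\qquad H_a(z)=\min_{\lambda\ge0}\Big\{(1+\eta)\lambda+H\big((z-\lambda a)^+\big)\Big\}.$$
Both functions are convex, non-decreasing and positively homogeneous. Therefore
$$f(v)=\max\{\mathsf{Top}_1(v),H(z(v))\}\quad\text{and}\quad f_a(v)=\max\{\mathsf{Top}_1(v),H_a(z(v))\}$$
are monotone, symmetric norms.

▷ **Claim 5.2.** For each fixed $v$, we have $\Pr_a[f_a(v)\ne f(v)]\le e^{-\eta^2T/5}$.

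*Proof.* Let $z=z(v)$; we may assume $z\ne0$. In each block $\beta$, let $k_\beta$ attain the maximum in $H(z)$, and put $u_\beta=z_{k_\beta}/(q_{k_\beta}\sqrt T\,H(z))$. Then $\sum_\beta u_\beta^2=1$. The linear function
$$\psi(y)=\frac1{\sqrt T}\sum_\beta u_\beta\,\frac{y_{k_\beta}}{q_{k_\beta}}$$
satisfies $\psi(z)=H(z)$. By Cauchy–Schwarz, it also satisfies $\psi(y)\le H(y^+)$ for all $y$, and $\mathbf E[\psi(a)]\le1$.

If $\psi(a)\le1+\eta$, then for all $\lambda\ge0$,
$$(1+\eta)\lambda+H\big((z-\lambda a)^+\big)\ge(1+\eta)\lambda+\psi(z)-\lambda\psi(a)\ge H(z).$$
Equality holds at $\lambda=0$, so $H_a(z)=H(z)$. The terms of $\psi(a)$ are independent, and the term for $\beta$ lies in $[0,3u_\beta/\sqrt T]$. Hoeffding's inequality gives $\Pr[\psi(a)>1+\eta]\le e^{-2\eta^2T/9}$. ◁

▶ **Lemma 5.3.** *Suppose every schedule has $f$-value at least $\Gamma$. Consider an algorithm that, on each norm $f_a$, makes at most $Q$ queries and achieves a ratio below $\Gamma/(1+4\eta)$ with probability at least $1/2$. Then $Q+1\ge\frac12e^{\eta^2T/5}$.*

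**Proof.** By Claim 3.2 and the choice $\lambda=1$, a schedule fitting $a$ has $f_a$-value at most $1+\eta+H(\eta\mathbf 1)\le1+4\eta$.

Fix the algorithm's random bits and run it on $f$, stopping it if it attempts more than $Q$ queries. Its queries and the load vector of its output, if any, are at most $Q+1$ vectors that do not depend on $a$. If $f_a$ agrees with $f$ on all of them, then the run on $f_a$ is identical and returns a schedule of $f_a$-value at least $\Gamma$. By Claim 5.2, the success probability over $a$ is at most $(Q+1)e^{-\eta^2T/5}$. Averaging over the random bits finishes the proof. ◀

**Proof of Theorem 5.1(b).** Choose a rational $q\ge1/3$ close to $\varphi^{-2}$, and an integer $r$ such that $qr$ is an integer. Use the instance of Lemma 3.3 with $r_0=(1-q)r$ and $T$ clauses, each having $1/\eta$ groups of $r$ new variables. Thus $\Delta=1$. The variables of each clause form a block.

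Independently in each clause, pick one group uniformly at random and set all its variables to 1. In every other group, set a uniformly random set of $qr$ variables to 1. The resulting $a$ is good, and we can take $q_k=q+\eta$.

If a schedule has some $z_k(v)\ge1$ in every block, then $H(z(v))\ge1/(q+\eta)$. Otherwise, Lemma 3.3(b) applies. So Lemma 5.3 holds with
$$\Gamma=\min\Big\{\frac1{q+\eta},\ 1+\frac{1-\eta}{1-q}\Big\}.$$
Fix $q$, $r$ and $\eta$ so that $\Gamma/(1+4\eta)>1+\varphi-\varepsilon$, and let $T$ grow. Since $B$ is constant, $\log m=\Theta(T)$, and there are $O(T)$ types. ◀

**Proof of Theorem 5.1(a).** Fix a large integer $\Delta$, put $\eta=\Delta^{-3}$ and $M=1$, and leave layer 0 empty. Each of the $T$ blocks consists of $\Delta+2$ consecutive layers, which we call $k,k',k_1,\dots,k_\Delta$. Its machines and jobs are as follows.

- Layer $k$ has $N_k$ machines, and layer $k_i$ has $N_{k_i}$ machines. Layer $k'$ consists of $N_{k'}$ *cells* of $\Delta$ machines each.
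- Each cell has one *cell job*. Its size is $s_{k'}$ on the machines of that cell, and $s_kN_k/N_{k'}$ on layer $k$.
- For each $i\in[\Delta]$, each cell has $N_{k_i}/N_{k'}$ jobs called *$i$-fillers*. Their size is $s_{k'}N_{k'}/N_{k_i}$ on the $i$-th machine of that cell, and $s_{k_i}$ on layer $k_i$.

All other sizes are infinite. There are at most $m$ jobs. We choose $a$, together with a schedule fitting it, independently in each block.

- With probability $1/3$, spread the cell jobs evenly over layer $k$. For every $i$, put the $i$-fillers on distinct machines of layer $k_i$. On this block, $a=(1,0,1,\dots,1)$.
- For each $i\in[\Delta]$, with probability $2/(3\Delta)$, put every cell job on the $i$-th machine of its cell. Put the $i$-fillers on distinct machines of layer $k_i$, and keep all other fillers in their cells. On this block, $a$ equals 1 exactly at $k'$ and $k_i$.

We can thus take $q_k=1/3$, $q_{k'}=2/3$ and $q_{k_i}=(1+2/\Delta)/3$.

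We show that, in every schedule, each block has a layer $h$ with $z_h(v)/q_h\ge\Gamma:=3-6/\Delta$. If $z_{k_i}(v)\ge1$ for some $i$, take $h=k_i$. Otherwise, for every $i$, less than an $\eta$-fraction of the $i$-fillers leave their cells. By Markov's inequality, at most a $\Delta^{-2}$-fraction of the cells lose more than a $1/\Delta$-fraction of their $i$-fillers. By a union bound over $i$, all but a $1/\Delta$-fraction of the cells have filler load at least $(1-1/\Delta)s_{k'}$ on *every* machine.

If at least a $2/\Delta$-fraction of the cell jobs stay in their cells, then at least $N_{k'}/\Delta\ge\eta N_{k'}$ machines have load at least $(2-1/\Delta)s_{k'}$. So we can take $h=k'$. If fewer stay, the average load in layer $k$ is at least $(1-2/\Delta)s_k$, and we take $h=k$.

Thus every schedule has $f(v)\ge\Gamma$. Fix $\Delta$ so that $\Gamma/(1+4\eta)>3-\varepsilon$, and let $T$ grow. Again $\log m=\Theta(T)$, and Lemma 5.3 completes the proof. ◀

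The same instance shows that even the strongest convex description of the sorted load vectors cannot replace the enumeration in [12].

▶ **Theorem 5.4.** *For every $\varepsilon>0$, there is a MinNormLB instance in which some convex combination $\bar v\neq 0$ of sorted load vectors of schedules satisfies $\mathsf{OPT}\ge(3-\varepsilon)f(\bar v)$.*

**Proof.** Take the last instance with $T=1$ and the norm $f$, so that $\mathsf{OPT}\ge3-6/\Delta$. Let $v$ be the load vector of the random schedule described there, and put $\bar v=\mathbf E[v^\downarrow]$. Each $\mathsf{Top}_\ell$ is linear on sorted nonnegative vectors. Claim 3.2 therefore gives $\mathsf{Top}_1(\bar v)\le1$ and $z_h(\bar v)\le q_h+\eta$ for every $h\in[K]$. Hence $f(\bar v)\le1+3\eta$. Take $\Delta$ large. ◀

▶ **Remark 5.5.** For fixed $\varepsilon$, the factor $4+\varepsilon$ is achievable with $\mathrm{polylog}(m)$ value queries. In the notation of Section 4, set $m_i=n_j=1$ and $\bar p=p$, and make no guesses. Minimize $f$ over the step vectors $b$ with $b_1\le\mathsf{UB}$ for which some $x\ge0$ satisfies (2), (3), and $\sum_j(P_j-b_\ell)^+\le Z_b(b_\ell)$ for all $\ell\in\mathsf{POS}$.

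This is a known convex set of dimension at most $|\mathsf{POS}|$. It contains $\hat o$, and $f$ is at most $m\,\mathsf{UB}$ on it. Minimizing $f$ to within $\delta\,\mathsf{UB}/m$ therefore takes $\mathrm{poly}(|\mathsf{POS}|,\log(m/\delta))$ evaluations [17]. The rounding of [5, Theorem 3.1] makes no queries. It returns a schedule of norm at most $4\max\{f(L),f(P')\}$, where $P'$ lists the $m$ largest values $P_j$, padded with zeros if necessary. By Lemma 2.2, this is at most $4(1+\delta)f(b)\le(4+O(\delta))\mathsf{OPT}$.
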